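\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\fm}{f_{max}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\title{Optimal Early Sampling at Every Sampling Rate\\ in the Presence of Short ACK Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study age-optimal sampling in the early sampling model of Liyanaarachchi and Ulukus. Service times and acknowledgement (ACK) delays are independent i.i.d.\ sequences, and an ACK delay never exceeds a service time. A sample sent into a busy channel is corrupted, and can be preempted only after the pending ACK arrives. Their policy, which has one timer and one waiting threshold, was shown to minimize the average age among stationary deterministic policies as the allowed sampling rate tends to infinity. We solve the problem for every sampling rate, over all causal policies, and for every non-negative non-decreasing age penalty that satisfies a moment condition. One threshold together with a random choice between two timers is always optimal. The second timer can be needed even for the average age, and omitting it can increase the age violation probability by an arbitrarily large factor. One timer is exactly optimal if the service time has a log-concave density and the penalty is, for example, concave, a power or an exponential. Among non-increasing densities, log-concavity is also necessary for one timer to suffice for all admissible ACK delays, rates and concave penalties. For the average age, we also determine exactly when waiting for ACKs is optimal.
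\end{abstract}

\section{Introduction}
The freshness of a monitor's knowledge of a source is commonly measured by a non-decreasing function of the age of information (AoI) $\Delta_t$, the time since the newest delivered sample was generated \cite{survey}. When samples can be generated at will and feedback is instantaneous, it may pay to wait after a delivery \cite{lazy}, and the optimal wait follows a threshold rule \cite{sun17,suncyr}. Threshold rules remain optimal under random ACK delays if the transmitter is required to wait for each ACK \cite{tsai,pan}. Less is known without this requirement. The work in \cite{wang} gives bounds and near-optimal schedulers for a system with queues in both directions. Request-based systems with geometric delays are treated as Markov decision processes in \cite{moltafet,yang}, and \cite{banerjee} gives a 4-approximation for a slotted erasure channel with delayed feedback and resource constraints.

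Our starting point is the \emph{early sampling} model of Liyanaarachchi and Ulukus \cite{LU}. A sample needs a random service time $Y$, and its ACK needs a further random time $X\le Y$. The transmitter may take the next sample before the ACK arrives. This saves time if the channel is already idle. Otherwise, the new sample is corrupted but still counts against the allowed sampling rate $\fm$. The policy of \cite{LU} has two parameters, a \emph{timer} $K$ and a \emph{threshold} $\beta$. It samples early if the ACK has not arrived $K$ time units after the last uncorrupted sample. If the ACK comes first, or reveals that the early sample was corrupted, it samples as soon as the age is at least $\beta$. We call this a \emph{single-timer policy}.

The main result of \cite{LU} (Lemma~2 and Theorem~2 there) is that a single-timer policy is asymptotically optimal as $\fm\to\infty$. It concerns the average AoI and stationary deterministic policies, and assumes $\inf X+\inf Y\le\sup Y$. Finite rates are left open there because the problem is not convex in the timer, so that strong duality is not guaranteed. We are not aware of a later work that settles this case. We keep the channel model of \cite{LU}, including $X\le Y$, remove the other restrictions, and answer the following questions.

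\begin{itemize}
\item \textbf{What is optimal at a finite sampling rate?} For every $\fm$ and every non-negative non-decreasing penalty satisfying a moment condition, a policy with one threshold and two randomly selected timers is optimal among all causal policies (Theorem~\ref{thm:main}).

\item \textbf{Is the second timer needed?} In general, yes. All single-timer policies can be strictly suboptimal for the average AoI. For the age violation probability, they can lose an arbitrarily large factor (Theorem~\ref{thm:gap}).

\item \textbf{When is the policy of \cite{LU} exactly optimal?} It is optimal at every rate if $Y$ has a log-concave density, for a class of penalties that includes the average AoI and all concave penalties. For non-increasing densities, this guarantee characterizes log-concavity (Theorem~\ref{thm:lc}).

\item \textbf{When does early sampling strictly reduce the average AoI?} For bounded $Y$, it does so unless $Y+X\le1/\fm$ almost surely (a.s.). For unbounded $Y$, it does so at every rate unless $\Prob(Y>y-\inf Y)/\Prob(Y>y)=1+O(1/y)$, in which case it brings no gain at low rates. The reduction is at most $25\%$, and this is sharp (Theorem~\ref{thm:wait}).
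\end{itemize}

The sample-by-sample Lagrangian decomposition that we use comes from \cite{suncyr,LU}. That one constraint leads to randomization between two actions is a familiar principle for semi-Markov decision processes \cite{BR}. Here the waiting times are unbounded and the costs jump at the atoms of $Y$, so we give a direct proof, which also shows that the two timers can share one threshold.

\section{Problem Formulation}
Let $0=S_0<S_1<\cdots$ be the generation times of the uncorrupted samples. Sample $i$ is delivered at $D_i=S_i+Y_i$. Its ACK, which reports $D_i$, arrives at $A_i=S_i+U_i$, where $U_i=Y_i+X_i$. The sequences $\{Y_i\}$ and $\{X_i\}$ are i.i.d.\ and independent of each other, with generic elements $Y$ and $X\ge0$, and $U=Y+X$. Throughout, $X\le Y$ a.s., $\Prob(X>0)>0$ and $\E[Y]<\infty$. Let $u$ and $b$ be the essential infimum and supremum of $Y$, and let $\bar x$ be the essential supremum of $X$. By independence, $0<\bar x\le u$. We write $F$ for the distribution function of $Y$, $\bar F=1-F$, and $\vee$ for the maximum.

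The channel behaves as in \cite[Lemma~1]{LU}. If the first sample after sample $i$ is taken at or after $D_i$, it is sample $i+1$. If it is taken before $D_i$, it is corrupted and keeps the channel busy at least until $A_i$. No preemption takes place before $A_i$. In this case all further samples before $A_i$ are corrupted as well, and the first sample at or after $A_i$ clears the channel and is sample $i+1$.

A causal policy $\pi$ schedules the next sample after each sample and each ACK. The scheduled time is a measurable function of the observed past and of a random seed independent of $\{(Y_i,X_i)\}$. An ACK that arrives exactly at the scheduled time is processed first. Any feedback about a corrupted sample comes no earlier than $A_i$ and reveals only that sample's own delays, which we regard as part of the seed.

Let $G_i=S_{i+1}-S_i$, and let $n_i$ be the number of samples after sample $i$, up to and including sample $i+1$. We require both to have finite means, and put $N_n=\sum_{i<n}n_i$. Given a finite constant $\Delta_0$, a non-decreasing penalty $p:[0,\infty)\to[0,\infty)$ and $\fm\in(0,\infty)$, the problem is
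\begin{align}\label{eq:problem}
J^*=\inf_\pi&\quad J(\pi)=\limsup_{n\to\infty}\frac{\E\big[\int_0^{D_n}p(\Delta_t)\,dt\big]}{\E[D_n]}\nonumber\\
\text{s.t.}&\quad \liminf_{n\to\infty}\frac{\E[S_n]}{\E[N_n]}\ge\frac1{\fm}.
\end{align}
The constraint is a ratio of expectations, as in problem (2) of \cite{LU}, through which optimality is defined there. The average AoI corresponds to $p(t)=t$, and the age violation probability to $p(t)=\ind{t>d}$. Define
\begin{align}
H(s)=\int_0^sp(t)\,dt,\qquad m(s)=\E[p(s+Y)],\qquad C(g)=\int_0^gm(s)\,ds.
\end{align}
We assume that $\E[H(s+Y_0+Y_1)]<\infty$ for all $s\ge0$. For the average AoI, this is the condition $\E[Y^2]<\infty$. It makes $m$ finite, and $C$ is then a finite convex function. We also assume that $m$ is not constant on $(0,\infty)$, since otherwise all policies have the same cost by (\ref{eq:ratio}) below.

For $K\in[0,\infty]$ and $\beta\in[0,\infty)$, let
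\begin{align}
G(K,\beta)=\begin{cases}K,&Y\le K<U,\\ U\vee\beta,&\text{otherwise},\end{cases}
\end{align}
so that $Y\le G(K,\beta)\le U\vee\beta$. Put
\begin{align}
R(K,\beta)=\E[G(K,\beta)],\qquad Q(K,\beta)=\E[C(G(K,\beta))],\qquad L(K)=1+\bar F(K).
\end{align}
Let $\cF_i$ be the $\sigma$-field generated by the seed and $(Y_j,X_j)_{j<i}$. The first lemma shows that every causal policy implicitly sets a timer for each sample.

\begin{lemma}\label{lem:reduce}
For every policy there are $\cF_i$-measurable $K_i\in[0,\infty]$ such that
\begin{align}\label{eq:stage}
G_i=K_i\ \text{ if }\ Y_i\le K_i<U_i,\qquad G_i\ge U_i\ \text{ otherwise},\qquad n_i\ge1+\ind{Y_i>K_i}.
\end{align}
Moreover,
\begin{align}\label{eq:ratio}
J(\pi)=\limsup_{n\to\infty}\frac{\sum_{i<n}\E[C(G_i)]}{\sum_{i<n}\E[G_i]}.
\end{align}
Conversely, given $\beta\ge0$ and $\cF_i$-measurable $K_i\in[u,\infty]$, there is a policy for which $G_i$ is $G(K_i,\beta)$ evaluated at $(Y_i,X_i)$, and $n_i=1+\ind{Y_i>K_i}$.
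\end{lemma}

\begin{Proof}
The ACKs arrive in order, because $A_{i+1}\ge D_i+u\ge A_i$. Before $A_i$, the transmitter has therefore seen only ACKs of samples $j<i$. By induction, $S_i$ is $\cF_i$-measurable. Let $S_i+K_i$ be the time at which the policy would take its next sample if no ACK with index $i$ or larger ever arrived. Then $K_i$ is $\cF_i$-measurable. If $K_i\ge U_i$, no sample is taken before $A_i$. If $K_i<U_i$, a sample is taken at $S_i+K_i$. It is sample $i+1$ when $Y_i\le K_i$. When $Y_i>K_i$, it is corrupted and $S_{i+1}\ge A_i$. This proves (\ref{eq:stage}).

Since $Y_{i+1}$ is independent of $G_i$, and $\E[H(Y_i)]=\E[H(Y_{i+1})]<\infty$,
\begin{align}
\E\Big[\int_{D_i}^{D_{i+1}}p(\Delta_t)\,dt\Big]=\E[H(G_i+Y_{i+1})-H(Y_i)]=\E[C(G_i)].
\end{align}
The interval $[0,D_0]$ has finite expected cost, and $\E[D_n]=\E[S_n]+\E[Y]$ with $S_n\ge nu$. This gives (\ref{eq:ratio}).

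For the converse, let the transmitter stay silent after an early sample until the pending ACK arrives. We have $A_{i-1}\le D_{i-1}+u\le S_i+u$. By time $S_i+u$, the transmitter thus knows $K_i$ and knows that the sample taken at $S_i$ is uncorrupted. It can then sample at $S_i+K_i$ if ACK $i$ has not arrived. If ACK $i$ arrives first or reveals a corruption, it samples at $S_i+(U_i\vee\beta)$.
\end{Proof}

The single-timer policy $(K,\beta)$ uses the same timer $K\in[u,\infty]$ for all samples. The choice $K=\infty$ always waits for the ACK. The \emph{two-timer policy} $(K',K'',q,\beta)$ uses $K'$ with probability $q$ and $K''$ otherwise, independently for each sample. Let $\bar Q,\bar R,\bar L$ be the corresponding averages of $Q,R,L$. The cost of this policy is $\bar Q/\bar R$, and it is feasible if and only if $\bar L\le\fm\bar R$.

Next, we construct a family of lower bounds. Consider the graph of $m$ with its jumps filled in,
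\begin{align}\label{eq:curve}
\{(\beta,c):\ \beta\ge0,\ m(\beta-)\le c\le m(\beta+)\},\qquad m(0-):=0.
\end{align}
A pair of non-negative numbers $(\beta,c)$ lies on this curve exactly when $\beta$ minimizes $C(g)-cg$ over $g\ge0$. We use Minty's parametrization \cite{minty}: for each $\theta\ge0$, exactly one point $(\beta(\theta),c(\theta))$ of the curve has $\beta+c=\theta$. Both coordinates are continuous and non-decreasing, and they tend to $\infty$ and $m(\infty)$, respectively. For $p(t)=t$ and $\beta>0$, the curve is simply $c=\beta+\E[Y]$. Omitting the argument $\theta$ when it is clear, define $I_\theta=[\beta\vee u,\infty]$ and
\begin{align}
\psi(g)&=C(g)-cg,\\
\lambda(\theta)&=0\vee\sup_{K\in I_\theta}\frac{cR(K,\beta)-Q(K,\beta)}{L(K)},\label{eq:lambda}\\
W_\theta(K)&=\E[\psi(G(K,\beta))]+\lambda L(K).
\end{align}
The number $\lambda\le c(\beta+\E[U])$ is finite and acts as the price of a sample. By construction, $W_\theta\ge0$ on $I_\theta$.

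\begin{lemma}\label{lem:lower}
For every $\theta\ge0$, every policy and every $i$,
\begin{align}\label{eq:stagebound}
\E[C(G_i)-cG_i+\lambda n_i]\ge0.
\end{align}
Consequently, $J^*\ge c(\theta)-\fm\lambda(\theta)$.
\end{lemma}

\begin{Proof}
The function $\psi$ is convex with a minimum at $\beta$. Hence $\psi(g)\ge\psi(U_i\vee\beta)$ for $g\ge U_i$. Since $(Y_i,X_i)$ is independent of $\cF_i$, (\ref{eq:stage}) gives
\begin{align}
\E[\psi(G_i)+\lambda n_i\mid\cF_i]\ge W_\theta(K_i).
\end{align}
It remains to show that $W_\theta(K)\ge0$ for $K<\hat K:=\beta\vee u$. Clearly $L(K)\ge L(\hat K)$. If $K<u$, then $G(K,\beta)=U\vee\beta\ge G(\hat K,\beta)\ge\beta$. If $u\le K<\beta$, then $G(\hat K,\beta)=\beta$ on $\{Y\le\beta\}$, and both gaps equal $U$ on $\{Y>\beta\}$. In either case $\psi(G(K,\beta))\ge\psi(G(\hat K,\beta))$ a.s. Thus $W_\theta(K)\ge W_\theta(\hat K)\ge0$, which proves (\ref{eq:stagebound}).

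Summing gives $\sum_{i<n}\E[C(G_i)]\ge c\,\E[S_n]-\lambda\E[N_n]$. Divide by $\E[S_n]$, and use (\ref{eq:ratio}) and the constraint.
\end{Proof}

To attain this bound, we use the timers in $\cK(\theta)=\{K\in I_\theta:W_\theta(K)=0\}$. Although $R$ and $L$ jump at the atoms of $Y$, the next lemma shows that they are continuous along these timers. It is proved in Appendix~\ref{app:closed}.

\begin{lemma}\label{lem:closed}
The function $\lambda$ is continuous and non-decreasing, and $\theta_0=\max\{\theta:\lambda(\theta)=0\}$ exists and is finite. For $\theta\ge\theta_0$, we have $\cK(\theta)\ne\emptyset$ and $\beta(\theta)>0$. If $\theta_j\ge\theta_0$, $\theta_j\to\theta$, $k_j\in\cK(\theta_j)$ and $k_j\to K$ in $[u,\infty]$, then
\begin{align}\label{eq:closed}
K\in\cK(\theta),\qquad R(k_j,\beta(\theta_j))\to R(K,\beta(\theta)),\qquad L(k_j)\to L(K).
\end{align}
\end{lemma}

\begin{theorem}\label{thm:main}
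Under the assumptions of this section, for every $\fm>0$ there are $\beta>0$, $K',K''\in[\beta\vee u,\infty]$ and $q\in[0,1]$ such that the two-timer policy $(K',K'',q,\beta)$ is optimal among all causal policies. The optimal cost is
\begin{align}\label{eq:value}
J^*=\max_{\theta\ge\theta_0}\ \{c(\theta)-\fm\lambda(\theta)\}.
\end{align}
If $\fm\ge2/\E[Y]$, a single-timer policy is optimal.
\end{theorem}

\begin{Proof}
Let $\sigma_\theta(K)=\fm R(K,\beta(\theta))-L(K)$ be the slack in the constraint. Let $E_+$ be the set of $\theta\ge\theta_0$ for which some $K\in\cK(\theta)$ has $\sigma_\theta(K)\ge0$. Define $E_-$ in the same way with $\sigma_\theta(K)\le0$. By Lemma~\ref{lem:closed} and the compactness of $[u,\infty]$, both sets are closed, and together they cover $[\theta_0,\infty)$. On $I_\theta$ we have $R\ge\beta$ and $L\le2$. Hence $E_+$ contains every $\theta\ge\theta_0$ with $\beta(\theta)\ge2/\fm$, and $\theta^*=\min E_+$ exists. Let $\beta,c,\lambda$ be the values at $\theta^*$.

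Suppose that $\theta^*=\theta_0$. Take $K\in\cK(\theta^*)$ with non-negative slack. The policy $(K,\beta)$ is feasible. Since $\lambda=0$ and $W_{\theta^*}(K)=0$, its cost is $Q/R=c=c-\fm\lambda$.

Suppose that $\theta^*>\theta_0$. Then $[\theta_0,\theta^*)\subset E_-$, and so $\theta^*\in E_+\cap E_-$. Choose $K',K''\in\cK(\theta^*)$ with $\sigma_{\theta^*}(K')\le0\le\sigma_{\theta^*}(K'')$, and choose $q$ so that the average slack is zero. Then $\bar L=\fm\bar R$. Averaging the equations $W_{\theta^*}(K')=W_{\theta^*}(K'')=0$ gives $\bar Q=c\bar R-\lambda\bar L$. The policy is therefore feasible, and its cost is again $c-\fm\lambda$.

In both cases, Lemma~\ref{lem:lower} proves optimality and (\ref{eq:value}). Finally, $R\ge\E[Y]$. If $\fm\ge2/\E[Y]$, all slacks are therefore non-negative and the first case applies.
\end{Proof}

The proof also gives a globally convergent alternative to the descent search of \cite{LU}. Start with an interval from $0$ to a point where $\lambda>0$ and $\beta\ge2/\fm$. At its midpoint, solve the one-dimensional maximization (\ref{eq:lambda}). Keep the left half if $\lambda>0$ and the maximizer found has non-negative slack, and keep the right half otherwise. Since $E_+$ and $E_-$ are closed, the intervals shrink to a point of $E_+$ that either equals $\theta_0$ or lies in $E_-$. The construction above yields an optimal policy at any such point.

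Next, we show that the second timer cannot be removed from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gap}
Let $0<r<1$ and $0<x\le1$. Let $Y=1$ with probability $1-r$ and $Y=1+x$ with probability $r$. Let $X=x$ and $\fm=(1+r)/(1+x)$.
\begin{enumerate}
\item[(a)] If $p(t)=t$, $x=1$ and $r=1/8$, every feasible single-timer policy costs at least $119/56$, whereas $J^*\le117/56$.
\item[(b)] If $p(t)=\ind{t>2}$ and $x=r^2/2$, every feasible single-timer policy costs at least $x$, whereas $J^*\le4rx$. The ratio is thus unbounded as $r\to0$.
\end{enumerate}
\end{theorem}

\begin{Proof}
Every feasible single-timer policy has $R\ge1+x$. Indeed, if $K\ge1+x$, then $G(K,\beta)\ge\min\{K,U\}\ge1+x$. If $K<1+x$, then $R\ge L/\fm\ge1+x$.

(a) For $p(t)=t$, a timer policy with gap $G$ costs
\begin{align}\label{eq:linear}
\E[Y]+\frac{\E[G^2]}{2\E[G]}=\E[Y]+\frac{\E[G]}2+\frac{\mathrm{Var}(G)}{2\E[G]}.
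\end{align}
For a feasible single-timer policy, this is at least $9/8+1=119/56$. Now take $\beta=9/7$. The triple $(R,\E[G^2],L)$ equals $(3/2,\,18/7,\,9/8)$ for the timer $9/7$, and $(2,4,1)$ for the timer $2$. Using the first with probability $4/13$ gives $(24/13,\,324/91,\,27/26)$. The sampling rate is $9/16=\fm$, and the cost is $9/8+27/28=117/56$.

(b) Here $C(g)=g-1+rx$ for $g\ge1$, so a timer policy with mean gap $R$ costs $1-(1-rx)/R$. For a feasible single-timer policy, this is at least $x(1+r)/(1+x)\ge x$. The two-timer policy $(1,\,1+x,\,1-r,\,0)$ has $\bar R=1+2(1-r)rx+rx\in[1,1+3rx]$ and $\bar L=1+r-r^2$. It is feasible, because $(1+x)\bar L\le\bar L+2x=1+r$. Its cost is at most $\bar R-1+rx\le4rx$.
\end{Proof}

A strict gain in part (a) does not require external randomness. The deterministic stationary rule that uses the timer $9/7$ when $Y_{i-1}=2$, and the timer $2$ otherwise, has rate $65/124<9/16$ and cost $9/8+214/217<119/56$. Thus the asymptotic result of \cite{LU} does not extend to all finite rates without a further condition. The next theorem supplies one.

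\begin{theorem}\label{thm:lc}
\begin{enumerate}
\item[(a)] Let $Y$ have a log-concave density. Suppose that $p$ is concave, or that $p(t)=p(0)+\int_0^tp'(s)\,ds$ with $p'$ log-concave on $(0,\infty)$, or that $p(t)=\ind{t>d}$. Then, for every $X\le Y$ and every $\fm$, a single-timer policy is optimal among all causal policies.
\item[(b)] Let $Y$ have a density that is non-increasing on $(y_0,\infty)$, where $u\le y_0<b$. Suppose that, for $p(t)=\min\{t,2u\}$, a single-timer policy is optimal for every constant $X\in(0,u]$ and every $\fm$. Then the density has a version that is log-concave on $(y_0,\infty)$.
\end{enumerate}
In particular, a density that is non-increasing on $(u,\infty)$ is log-concave if and only if one timer suffices for all $X\le Y$, all $\fm$ and all concave penalties.
\end{theorem}

\begin{Proof}
Part (b) is proved in Appendix~\ref{app:converse}. For part (a), let $\varphi$ be the density, and work at the point $\theta^*$ from the proof of Theorem~\ref{thm:main}. The function $h=m-c$ is non-negative and non-decreasing on $(\beta,\infty)$. We claim that it is log-concave there. If $p$ is concave, then $h$ is concave and the claim follows. In the other two cases, $m$ is continuous and $\beta>0$, so $c=m(\beta)$. Then $h(k)$ equals
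\begin{align}
\iint\ind{\beta<s<k}\,p'(s+y)\varphi(y)\,dy\,ds\qquad\text{or}\qquad\int\ind{\beta<s<k}\,\varphi(d-s)\,ds,
\end{align}
respectively. Each integrand is jointly log-concave in $k$ and the integration variables. The claim follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}.

Fix $(Y,X)$ and let $K\ge\beta$ increase. The value $\psi(G(K,\beta))$ drops by $\psi(U)-\psi(Y)$ at $K=Y$, grows at rate $h(K)$ on $[Y,U)$, and is otherwise constant. By independence,
\begin{align}
\Prob(Y\le k<U)&=\int_0^{\bar x}\Prob(X>s)\varphi(k-s)\,ds,\\
\E[\psi(k+X)-\psi(k)]&=\int_0^{\bar x}\Prob(X>s)h(k+s)\,ds.
\end{align}
Taking expectations, we find that $W_{\theta^*}$ is an indefinite integral on $[\beta\vee u,\infty)$ of
\begin{align}\label{eq:w}
w(k)=\int_0^{\bar x}\Prob(X>s)\big[h(k)\varphi(k-s)-h(k+s)\varphi(k)\big]ds-\lambda\varphi(k).
\end{align}
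On the initial interval where $h(k)=0$, if there is one, $w(k)\le0$. For $k>b$, we have $\varphi(k)=0$ and $w(k)\ge0$. For $\beta\vee u<k<b$ with $h(k)>0$,
\begin{align}
\frac{w(k)}{h(k)\varphi(k)}=\int_0^{\bar x}\Prob(X>s)\left[\frac{\varphi(k-s)}{\varphi(k)}-\frac{h(k+s)}{h(k)}\right]ds-\frac{\lambda}{h(k)}.
\end{align}
By log-concavity, $\varphi(k-s)/\varphi(k)$ is non-decreasing in $k$ and $h(k+s)/h(k)$ is non-increasing. The term $\lambda/h(k)$ is non-increasing as well. Hence the right side is non-decreasing, and $w$ can change sign only from negative to positive. So $W_{\theta^*}$ is first non-increasing and then non-decreasing, where either part may be absent.

Since $Y$ has no atoms, dominated convergence shows that $W_{\theta^*}$ and $\sigma_{\theta^*}$ are continuous on $I_{\theta^*}$, including at $\infty$. The set $\cK(\theta^*)$ of minimizers of $W_{\theta^*}$ is therefore an interval. If $\theta^*=\theta_0$, the proof of Theorem~\ref{thm:main} already gives one timer. Otherwise, some $K\in\cK(\theta^*)$ between $K'$ and $K''$ has zero slack. The policy $(K,\beta)$ is then feasible and costs $c-\fm\lambda=J^*$.
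\end{Proof}

Subject to the moment condition, part (a) covers the penalties $t^a$ and $e^{at}$ for all $a>0$. It covers uniform and truncated Gaussian service times, and the shifted exponential service times simulated in \cite{LU}.

For the rest of this section, $p(t)=t$. Call a policy \emph{waiting} if $G_i\ge U_i$ for all $i$, and let $J_w$ be the optimal cost over feasible waiting policies. The proof of \cite[Theorem~1]{LU} shows that early sampling is never worse than waiting. We now determine when it is strictly better. For $\beta>0$, we have $c=\beta+\E[Y]$ and $\psi(g)=((g-\beta)^2-\beta^2)/2$. Put
\begin{align}
\ell(\beta)=-\E[\psi(U\vee\beta)]=\tfrac12\Big(\beta^2-\E\big[((U-\beta)^+)^2\big]\Big).
\end{align}
Call $\beta>0$ a \emph{waiting threshold} if $\ell(\beta)\ge0$ and $\E[U\vee\beta]\ge1/\fm$, with equality in at least one of them. This is the threshold equation of \cite{sun17}, with $U$ as the delay. Both left sides are continuous, non-decreasing and unbounded, and $\ell(0+)<0$. Hence the smallest $\beta$ that satisfies both inequalities is a waiting threshold.

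\begin{lemma}\label{lem:criterion}
For $p(t)=t$, we have $J_w=J^*$ if and only if some waiting threshold $\beta$ satisfies
\begin{align}\label{eq:criterion}
\E\Big[\big((U-\beta)^2-(K-\beta)^2\big)\ind{Y\le K<U}\Big]\le2\ell(\beta)\bar F(K)\quad\text{for all }K\in[\beta,\infty).
\end{align}
\end{lemma}

\begin{Proof}
Let $\beta$ be a waiting threshold. Every waiting policy satisfies $\E[\psi(G_i)+\ell(\beta)n_i]\ge0$. As in Lemma~\ref{lem:lower}, this gives $J_w\ge c-\fm\ell(\beta)$. The policy $(\infty,\beta)$ is feasible and costs $c-\ell(\beta)/\E[U\vee\beta]=c-\fm\ell(\beta)$, so it attains $J_w$. Next, (\ref{eq:criterion}) is a rearrangement of $\E[\psi(G(K,\beta))]+\ell(\beta)L(K)\ge0$, and it is automatic for $K<u$. Since $K=\infty$ gives the value $\ell(\beta)$ in (\ref{eq:lambda}), condition (\ref{eq:criterion}) says exactly that $\lambda=\ell(\beta)$ at the point $(\beta,c)$. If it holds, Lemma~\ref{lem:lower} gives $J^*=J_w$.

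Conversely, let $J^*=J_w$. Now let $\beta,c,\lambda,\psi$ belong to the point $\theta^*$ from the proof of Theorem~\ref{thm:main}. Let $G=U\vee\beta_w$, where $\beta_w$ is a waiting threshold. The equation $c+\E[\psi(G)]/\E[G]=c-\fm\lambda$ can be written as
\begin{align}
\E[\psi(G)-\psi(U\vee\beta)]+\big(\lambda-\ell(\beta)\big)+\lambda\big(\fm\E[G]-1\big)=0.
\end{align}
All three terms are non-negative, so all vanish. By strict convexity, $G=U\vee\beta$ a.s. The other two equalities then show that $\beta$ is a waiting threshold with $\lambda=\ell(\beta)$.
\end{Proof}

\begin{theorem}\label{thm:wait}
Let $p(t)=t$ and $\E[Y^2]<\infty$.
\begin{enumerate}
\item[(a)] If $Y$ is bounded, then $J_w=J^*$ if and only if $U\le1/\fm$ a.s.
\item[(b)] Let $Y$ be unbounded. If
\begin{align}\label{eq:tail}
\frac{\bar F(y-u)}{\bar F(y)}=1+O(1/y)\qquad\text{as }y\to\infty,
\end{align}
then $J_w=J^*$ for all sufficiently small $\fm$. Otherwise, $J^*<J_w$ for every $\fm$.
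\item[(c)] In all cases, $J_w\le J^*+\bar x/2\le\frac43J^*$. Both are equalities when $X=Y=1$ and $\fm\ge1$.
\end{enumerate}
\end{theorem}

\begin{Proof}
(a) If $U\le1/\fm$ a.s., then $\beta=1/\fm$ is a waiting threshold and the left side of (\ref{eq:criterion}) vanishes. Conversely, apply (\ref{eq:criterion}) with $K=\beta\vee b$. The right side is zero, so $U\le K$ a.s. Then $K\ge b+\bar x>b$, which forces $K=\beta$. It follows that $\ell(\beta)=\beta^2/2>0$, and so $\beta=\E[U\vee\beta]=1/\fm$.

(b) Assume (\ref{eq:tail}). There are $M$ and $y_1\ge u$ such that $y\,\Prob(y-u<Y\le y)\le M\bar F(y)$ for $y\ge y_1$. Let $K\ge\beta\ge y_1$. On $\{Y\le K<U\}$, we have $Y>K-u$ and $U\le K+u$, so that $(U-\beta)^2-(K-\beta)^2\le2uK$. The left side of (\ref{eq:criterion}) is thus at most $2uM\bar F(K)$. A waiting threshold satisfies $\beta\ge1/\fm-\E[U]$. For small $\fm$, it therefore has $\beta\ge y_1$ and $\ell(\beta)\ge uM$, and (\ref{eq:criterion}) holds.

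Now assume that $J_w=J^*$ for some $\fm$, and take $\beta$ from Lemma~\ref{lem:criterion}. Choose $\delta>0$ with $\eta=\Prob(X\ge2\delta)>0$. On $\{K-\delta<Y\le K,\ X\ge2\delta\}$, we have $U\ge K+\delta$. Hence (\ref{eq:criterion}) implies
\begin{align}
\delta\eta(K-\beta)\big(\bar F(K-\delta)-\bar F(K)\big)\le\ell(\beta)\bar F(K).
\end{align}
So $\bar F(K-\delta)/\bar F(K)=1+O(1/K)$. Multiplying $\lceil u/\delta\rceil$ consecutive ratios gives (\ref{eq:tail}).

(c) Let $G$ be the gap of the optimal policy in Theorem~\ref{thm:main}. It is a function of $(Y,X)$ and an independent coin, so it can be computed when the ACK arrives. Since $G+\bar x\ge U$, there is a waiting policy with gap $G+\bar x$ and no corrupted samples, and this policy is feasible. Adding $\bar x$ does not change the variance, so (\ref{eq:linear}) gives $J_w\le J^*+\bar x/2$. It also gives $J^*\ge\frac32\E[Y]\ge\frac32\bar x$. If $X=Y=1$ and $\fm\ge1$, the smallest possible gaps, $1$ in general and $2$ for waiting policies, are feasible. Thus $J^*=3/2$ and $J_w=2$.
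\end{Proof}

Condition (\ref{eq:tail}) does not involve the law of $X$. It holds for Pareto service times, and it fails for shifted exponential, Weibull and log-normal service times.

\section{Numerical Results}
We evaluate the average AoI in two examples. All values come from exact formulas.

In the first example, $X=1$, $\Prob(Y=1)=7/8$ and $\Prob(Y=2)=1/8$, and $\fm$ ranges over $[1/2,3/4]$. Take $\beta=9/7$ in (\ref{eq:lambda}). On each of the intervals $[9/7,2)$ and $[2,\infty]$, $L$ is constant and the gap is non-decreasing in $K$, so the left endpoint is the best timer. Both endpoints give the value $4/7$, and their sampling rates are $3/4$ and $1/2$. Mixing them attains the bound of Lemma~\ref{lem:lower}, and so
\begin{align}
J^*=\frac98+\frac{9-4\fm}{7}.
\end{align}
Among single timers $K\ge2$, the best cost is $17/8$. A single timer $K<2$ gives the gaps $K$ and $z\ge3$, and feasibility requires $s=7K+z\ge9/\fm\ge12$. If $s\ge16$, the cost is at least $17/8$. For fixed $s<16$, the cost is smallest at $z=3$, where it equals $9/8+(s-6+72/s)/14$, which increases in $s$. The best single-timer cost is therefore
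\begin{align}
J^*+\min\left\{\frac{4\fm-2}{7},\ \frac{(3-4\fm)^2}{14\fm}\right\}.
\end{align}
One timer is thus suboptimal on the whole interval $1/2<\fm<3/4$. The waiting threshold is $37/34$, which gives $J_w=301/136$. Table~\ref{tab:one} compares the three costs.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
$\fm$&best waiting policy&best single-timer policy&optimal policy\\\hline
$1/2$&2.213&2.125&2.125\\
$9/16$&2.213&2.125&2.089\\
$5/8$&2.213&2.082&2.054\\
$3/4$&2.213&1.982&1.982
\end{tabular}
\caption{Average AoI for $X=1$, $\Prob(Y=1)=7/8$ and $\Prob(Y=2)=1/8$.}
\label{tab:one}
\end{table}

In the second example, $Y-u$ is exponential with rate $\gamma$, as in the first two experiments of \cite{LU}, and $X\le u$ is arbitrary. One timer is optimal by Theorem~\ref{thm:lc}. Let $\kappa=\E[e^{\gamma X}-1-\gamma X]/\gamma>0$. From (\ref{eq:w}),
\begin{align}
\frac{w(k)}{\varphi(k)}\le\kappa(k-\beta)-\frac{\E[X^2]}2-\lambda,
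\end{align}
with equality for $k>u+\bar x$. The optimal timer is therefore
\begin{align}
K=\beta+\frac{2\lambda+\E[X^2]}{2\kappa}
\end{align}
whenever this value is at least $u+\bar x$, where $\beta$ and $\lambda$ are taken at $\theta^*$. As $\fm\to0$, feasibility forces $\beta\to\infty$, and $\ell(\beta)\le\lambda\le\beta^2/2$ gives $\lambda\sim\beta^2/2$. The constraint is then tight, with $L\to1$ and $R\sim\beta$. Hence $\beta\sim1/\fm$ and $K\sim1/(2\kappa\fm^2)$. The threshold grows linearly in $1/\fm$, while the timer grows quadratically.

\section{Conclusion}
We have solved the early sampling problem of \cite{LU} at every sampling rate and over all causal policies. Two timers with a common threshold always suffice and are sometimes necessary. For log-concave service times and the penalties of Theorem~\ref{thm:lc}, the single-timer policy of \cite{LU} is exactly optimal. Our results retain two features of that model: ACK delays do not exceed service times, and preemption occurs only after an ACK. With longer ACK delays, the outcomes of several samples can be unknown when a decision is due, and Lemma~\ref{lem:reduce} no longer applies. That case remains open.

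\appendix
\section{Proof of Lemma~\ref{lem:closed}}\label{app:closed}
Let $K\in I_\theta$, and apply (\ref{eq:stagebound}) with parameter $\theta'$ to the policy $(K,\beta(\theta))$. This gives $c(\theta')R-Q\le\lambda(\theta')L$. Since $R/L\le\beta(\theta)+\E[U]$, it follows that
\begin{align}\label{eq:lip}
\lambda(\theta)\le\lambda(\theta')+\big(c(\theta)-c(\theta')\big)^+\big(\beta(\theta)+\E[U]\big).
\end{align}
Thus $\lambda$ is continuous and non-decreasing, and it depends on $\theta$ only through $c(\theta)$. We have $\lambda(0)=0$ because $c(0)=0$. Applying (\ref{eq:stagebound}) to the policy $(\infty,0)$ gives $\lambda(\theta)\ge c(\theta)\E[U]-\E[C(U)]$. This is positive for large $\theta$, since $c(\theta)\to m(\infty)$ and, $m$ being non-constant, $C(g)<m(\infty)g$ for all $g>0$. So $\theta_0$ exists and is finite.

At $\theta_0$, the function $\psi$ is strictly increasing on $[\beta,\infty)$. Otherwise, it would have a minimizer $\beta'>\beta$. The point $(\beta',c(\theta_0))$ would then lie on the curve (\ref{eq:curve}), with a parameter larger than $\theta_0$ and with $\lambda=0$, which is impossible. For $\theta>\theta_0$, we have $\lambda>0$. Since $\Prob(X>0)>0$, in both cases
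\begin{align}\label{eq:positive}
\lambda+\E[\psi(K+X)-\psi(K)]>0\qquad\text{for all }\theta\ge\theta_0,\ K\in[\beta,\infty).
\end{align}

We prove (\ref{eq:closed}) with the hypothesis $k_j\in\cK(\theta_j)$ weakened to $k_j\in I_{\theta_j}$ and $W_{\theta_j}(k_j)\to0$. Continuity of $\beta$ gives $K\in I_\theta$. By passing to subsequences, it suffices to treat the cases where $k_j\ge K$ for all $j$ or $k_j<K$ for all $j$. For $k\ge\beta$,
\begin{align}
G(k,\beta)=\min\{k,U\vee\beta\}\ind{Y\le k}+(U\vee\beta)\ind{Y>k}.
\end{align}
All the gaps are at most $Y+s$, where $s=u+\sup_j\beta(\theta_j)$, and $\E[C(Y+s)]\le\E[H(s+Y_0+Y_1)]<\infty$. Hence dominated convergence applies.

If $K=\infty$ or $k_j\ge K$, then $\ind{Y\le k_j}\to\ind{Y\le K}$. So $Q$, $R$ and $L$ converge to their values at $(K,\beta(\theta))$, and (\ref{eq:closed}) follows. If $k_j<K<\infty$, the indicators converge to $\ind{Y<K}$ instead. On $\{Y=K\}$, the limiting gap is then $K+X$ rather than $K$, and there is one extra sample. Therefore,
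\begin{align}
0=\lim_jW_{\theta_j}(k_j)=W_\theta(K)+\Prob(Y=K)\Big(\lambda+\E[\psi(K+X)-\psi(K)]\Big).
\end{align}
Since $W_\theta(K)\ge0$, (\ref{eq:positive}) forces $\Prob(Y=K)=0$, and (\ref{eq:closed}) follows again.

For $\theta>\theta_0$, apply this result with $\theta_j=\theta$ to a convergent maximizing sequence in (\ref{eq:lambda}). It shows that $\cK(\theta)\ne\emptyset$. Letting $\theta_j\downarrow\theta_0$ then shows that $\cK(\theta_0)\ne\emptyset$.

Finally, suppose that $\beta(\theta)=0$ for some $\theta\ge\theta_0$. Then $\psi\ge\psi(0)=0$, so $\lambda=0$ and $\theta=\theta_0$. Thus $\psi$ is strictly increasing and $W_\theta>0$ on $I_\theta$. This contradicts $\cK(\theta)\ne\emptyset$.

\section{Proof of Theorem~\ref{thm:lc}(b)}\label{app:converse}
For $p(t)=\min\{t,2u\}$ and $g\ge u$, we have $C(g)=2ug-a$, where $a=\frac12\E[((2u-Y)^+)^2]>0$. A timer policy with mean gap $R$ thus costs $2u-a/R$, which is strictly increasing in $R$.

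Take the version $\varphi$ of the density that is left-continuous on $(y_0,\infty)$. It is positive on $(y_0,b)$, so $F$ is strictly increasing there. Fix $y_0<K'<K''<b$ and $q\in(0,1)$. Define $K_q\in(K',K'')$ by $F(K_q)=qF(K')+(1-q)F(K'')$. Let $X=x$, where $0<x<\min\{u,K'-y_0\}$, and put
\begin{align}
v(K)=\E\big[(U-K)\ind{Y\le K<U}\big]=\int_0^x(x-s)\varphi(K-s)\,ds,\qquad v(\infty)=0.
\end{align}
Then $R(K,\beta)\ge R(K,0)=\E[U]-v(K)$, and $v$ is non-increasing on $[K',\infty]$.

Let $\bar R$ and $\bar L$ belong to the two-timer policy $(K',K'',q,0)$, and choose $\fm=\bar L/\bar R$. By hypothesis, some single-timer policy $(K,\beta)$ is optimal. It satisfies $R(K,\beta)\le\bar R$, and so $L(K)\le\fm R(K,\beta)\le\bar L$. The first inequality gives $v(K)\ge qv(K')+(1-q)v(K'')$. The second gives $K\ge K_q$. Hence
\begin{align}
v(K_q)\ge qv(K')+(1-q)v(K'').
\end{align}
Dividing by $x^2/2$ and letting $x\downarrow0$ yields $\varphi(K_q)\ge q\varphi(K')+(1-q)\varphi(K'')$. In other words, $\xi=\varphi\circ F^{-1}$ is concave on $(F(y_0),1)$.

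Concavity of $\xi$ is a known criterion for log-concavity \cite{bobkov}, and we include the short argument. The function $\varphi=\xi\circ F$ is continuous and positive on $(y_0,b)$, so $F'=\varphi$ there. The right derivative of $\log\varphi$ at $y$ is then $\xi'_+(F(y))$, which is non-increasing in $y$. Thus $\log\varphi$ is concave on $(y_0,b)$. Since $\varphi$ vanishes beyond $b$, it is log-concave on $(y_0,\infty)$.

\begin{thebibliography}{99}
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.}, 39(5):1183--1210, 2021.

\bibitem{lazy} R.~D. Yates. Lazy is timely: Status updates by an energy harvesting source. In \emph{IEEE ISIT}, 2015.

\bibitem{sun17} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff. Update or wait: How to keep your data fresh. \emph{IEEE Trans. Inf. Theory}, 63(11):7492--7508, 2017.

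\bibitem{suncyr} Y.~Sun and B.~Cyr. Sampling for data freshness optimization: Non-linear age functions. \emph{J. Commun. Netw.}, 21(3):204--219, 2019.

\bibitem{tsai} C.-H. Tsai and C.-C. Wang. Unifying AoI minimization and remote estimation: Optimal sensor/controller coordination with random two-way delay. \emph{IEEE/ACM Trans. Netw.}, 30(1):229--242, 2022.

\bibitem{pan} J.~Pan, A.~M. Bedewy, Y.~Sun, and N.~B. Shroff. Optimal sampling for data freshness: Unreliable transmissions with random two-way delay. \emph{IEEE/ACM Trans. Netw.}, 31(1):408--420, 2023.

\bibitem{wang} C.-C. Wang. Optimal AoI for systems with queueing delay in both forward and backward directions. \emph{IEEE/ACM Trans. Netw.}, 32(4):3173--3188, 2024.

\bibitem{moltafet} M.~Moltafet, M.~Leinonen, M.~Codreanu, and R.~D. Yates. Status update control and analysis under two-way delay. \emph{IEEE/ACM Trans. Netw.}, 31(6):2918--2933, 2023.

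\bibitem{yang} J.~Yang, M.~Moltafet, and H.~R. Sadjadpour. Status updating in two-way delay systems with preemption. arXiv:2603.19410, 2026.

\bibitem{banerjee} S.~Banerjee and S.~Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback. arXiv:2611.36546, 2026.

\bibitem{LU} S.~Liyanaarachchi and S.~Ulukus. The role of early sampling in age of information minimization in the presence of ACK delays. arXiv:2308.07905, 2023.

\bibitem{BR} F.~J. Beutler and K.~W. Ross. Time-average optimal constrained semi-Markov decision processes. \emph{Adv. Appl. Probab.}, 18(2):341--359, 1986.

\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29(3):341--346, 1962.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{bobkov} S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24(1):35--48, 1996.
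\end{thebibliography}

\end{document}
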